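# Duality gaps for convex processes which are not upper semicontinuous

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $X$ and $Z$ be real Fréchet spaces with duals $Y$ and $W$. Let $A$ be a closed convex process from $X$ to $Z$, that is, a set-valued mapping whose graph is a closed convex cone, and put
$$A^*w=\{y\in Y;\ \langle z,w\rangle\le\langle x,y\rangle\ \text{ whenever } z\in Ax\}.$$
Let $P\subset X$ and $Q\subset Z$ be nonempty closed convex sets. Let $f$ be a continuous sublinear functional on $X$, and let $g(w)=\min\{\langle z,w\rangle;\ z\in C\}$, where $C\subset Z$ is nonempty, convex and weakly compact. Nozawa [8] studied the pair of problems

(P) $\quad M=\inf\{f(x);\ x\in P,\ (Ax-C)\cap Q\ne\emptyset\}$,

(D) $\quad \tilde M^*=\sup\{(g(w)-1)/r;\ r>0,\ w\in Q^\circ,\ (r\partial f(0)-A^*w)\cap P^\circ\neq\emptyset\}$.

Here $\partial f(0)=\{y\in Y;\ y\le f\}$, and the polar of a set consists of the functionals which are $\ge-1$ on it. We write $\operatorname{ac}$ for the asymptotic cone, and call $(P,f,g)$ *admissible* for $(A,Q)$ under the following conditions:

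- $P$ is weakly locally compact, and $P$ or $Q$ is a cone.
- Some $\tilde x\in P$ satisfies $A\tilde x\cap Q\ne\emptyset$ and $f(\tilde x)\le0$.
- $L=\{x\in\operatorname{ac}P;\ Ax\cap\operatorname{ac}Q\ne\emptyset,\ f(x)\le0\}$ is a linear subspace.

THEOREM 0 ([8; Theorems 1 and 2]). *Let $(P,f,g)$ be admissible.*

(a) *Suppose that*
$$G=\{(x,-z,r);\ z\in Ax,\ r\ge f(x)\}+(-P)\times Q\times\{0\}+\{0\}\times C\times\{0\}$$
*is closed. Then $M=\tilde M^*$ or $M=-\tilde M^*=\infty$, and $M$ is attained if it is finite.*

(b) *If $A$ is upper semicontinuous and compact valued, then $G$ is closed.*

We say that *duality holds for $(A,Q)$* if the conclusion of (a) is true for all admissible data.

An upper semicontinuous process has a closed domain. For a closed convex cone $K\subset X$, let $\mathscr A(K,Z)$ be the class of closed convex processes with domain $K$ and compact values. Our question is how far (b) extends to this class. Robinson's closed graph theorem [9] concerns interior points of the domain and does not apply to general $K$. For the general duality theory of processes see Borwein [1].

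For linear mappings the relevant result is due to Kalton [7]. If $E$ is a weakly sequentially complete Banach space, then every linear mapping from $(E^*,\text{weak}^*)$ into a separable Banach space with closed graph is weak\*-to-weak continuous. This suggests that upper semicontinuity should be unnecessary when $Z$ is separable and $K$ has a compact base $B$ with the following property:

(S) *Every pointwise convergent sequence of continuous affine functions on $B$ converges uniformly.*

Our main result, Theorem 3, shows that this is true for restrictions of closed linear operators and false for convex processes, even single-valued ones. Every infinite-dimensional $X$ contains a cone $K$ whose base has property (S) and on which arbitrarily large duality gaps occur. They occur for every $Q$ with $0\in Q\ne Z$ which contains a bounded set that is not relatively weakly compact. The construction also shows that Kalton's theorem fails when the graph is closed only over the unit ball, even if $E$ has the Schur property.

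The closest earlier example is Talagrand's [11]. He constructed a separable Schur space whose dual ball carries a discontinuous affine function of the second Baire class satisfying the barycentric formula. The iterated limits and the category argument in § 3 are modelled on that example. To obtain a closed graph, we link infinitely many copies of them along a tree.

In § 2 we prove a closed graph theorem for $\mathscr A(K,Z)$ and give three conditions under which upper semicontinuity can be omitted. In § 3 we construct the cone. In § 4 we show that the first condition is the best possible one on $Q$ alone (for $\dim X=\infty$ and $0\in Q\neq Z$), and that the second is the best possible one on $K$ alone.

## § 2. Duality without upper semicontinuity

For a closed convex cone $K\subset X$, let $X_K$ be the space $K-K$ with the sets $(K\cap V)-(K\cap V)$ as basic neighborhoods of $0$, where $V$ runs over the neighborhoods of $0$ in $X$. By a result going back to Klee, $X_K$ is a Fréchet space [10; Chapter V, § 3]. Its null sequences are the differences of two sequences in $K$ which tend to $0$ in $X$. For related uses of the open mapping theorem on cones, see [6].

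A *compact base* of $K$ means a compact set $B=\{x\in K;\ \langle x,y_0\rangle=1\}$, with $y_0\in Y$, which generates $K$.

LEMMA 1. *Let $A\in\mathscr A(K,Z)$. If $u_n\to0$ in $X$ and $z_n\in Au_n$, then $z_n\to0$. Hence $A$ maps bounded sets to bounded sets.*

PROOF. Let $\Gamma$ be the graph of $A$. The projection of $(X\times Z)_\Gamma$ onto $X_K$ is continuous and surjective, hence open. So there are null sequences $(a_n,b_n)$ and $(a_n',b_n')$ in $\Gamma$ with $u_n=a_n-a_n'$.

It suffices to prove the assertion along some subsequence of any given subsequence. Thus we may assume that $a=\sum na_n$ converges. Then $a-na_n\in K$, and we choose $d_n\in A(a-na_n)$. Both $n(z_n+b_n')+d_n$ and $nb_n+d_n$ belong to $Aa$. Therefore
$$z_n+b_n'-b_n\in n^{-1}(Aa-Aa),$$
and $z_n\to0$. The last assertion follows by homogeneity. ∎

THEOREM 1. *Let $A\in\mathscr A(K,Z)$. If $x_n,x\in K$, $x_n\to x$ in $X_K$ and $z_n\in Ax_n$, then $\{z_n\}$ has a cluster point in $Ax$. In particular, $A$ is upper semicontinuous on $X$ if $K-K$ is closed.*

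PROOF. Write $x_n+v_n=x+u_n$ with null sequences $u_n,v_n\in K$. Passing to a subsequence, we assume that $u=\sum nu_n$ converges. Choose
$$b\in Au,\qquad c_n\in Av_n,\qquad d_n\in A(n^{-1}u-u_n).$$
By Lemma 1, $c_n\to0$ and $d_n\to0$. Moreover
$$z_n+c_n+d_n+(1-n^{-1})b\in A(x+u).$$
The right side is compact, so $\{z_n\}$ has a cluster point. It lies in $Ax$ because the graph is closed. If $K-K$ is closed, the open mapping theorem shows that $X_K$ carries the topology of $X$. ∎

The next lemma is due to James [5]. We recall its proof.

LEMMA 2. *Let $D\subset Z$ be bounded and not relatively weakly compact. Then there are $\theta>0$, points $c_n\in D$ and an equicontinuous sequence $w_m\in W$ such that $\langle c_n,w_m\rangle\ge\theta$ for $m\le n$ and $\langle c_n,w_m\rangle=0$ for $m>n$.*

PROOF. The space $Z$ is a closed subspace of a product of Banach spaces, and some projection of $D$ is not relatively weakly compact. So we may assume that $Z$ is a Banach space. Take $\zeta$ in the weak\* closure of $D$ in $Z^{**}$ and $\theta$ with $0<\theta<\operatorname{dist}(\zeta,Z)$. Inductively, choose $w_m$ of norm at most $1$ which vanishes at $c_1,\dots,c_{m-1}$ and satisfies $\zeta(w_m)>\theta$. Then choose $c_m\in D$ with $\langle c_m,w_j\rangle>\theta$ for $j\le m$. ∎

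THEOREM 2. *Let $A\in\mathscr A(K,Z)$. Under each of the following conditions, $G$ is closed for all admissible data, and so duality holds for $(A,Q)$.*

(2.1) *Every bounded subset of $Q$ is relatively weakly compact.*

(2.2) *Every continuous linear functional on $X_K$ is continuous on $K$ for the topology of $X$.*

(2.3) *$Z$ is separable, and $K$ has a compact base $B$ affinely homeomorphic to $[-1,1]^{\mathbb N}$.*

PROOF. *Step 1.* We show that the convex set $F_0=\{(x,q-z);\ z\in Ax,\ q\in Q\}$ is closed. Let $z_n\in Ax_n$, $q_n\in Q$ and $(x_n,q_n-z_n)\to(x,v)$. It is enough to find a weak cluster point $z$ of $\{z_n\}$. Indeed, $Q$ and the graph of $A$ are weakly closed, so that $z\in Ax$ and $z+v\in Q$.

*Case* (2.1). By Lemma 1, $\{z_n\}$ is bounded. Hence $\{q_n\}$ is bounded and has a weak cluster point $q$. Take $z=q-v$.

*Case* (2.2). Here $x_n\to x$ weakly in $X_K$. We replace $(x_n,z_n,q_n)$ by convex combinations of its tails so that $x_n\to x$ in $X_K$. Then Theorem 1 applies.

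*Case* (2.3). All $x_n$ lie in some set $[0,c]B$, so it suffices to show that the bounded set $A(B)$ is relatively weakly compact. Suppose not, and apply Lemma 2 to it, with $c_n\in A\bar x_n$ and $\bar x_n\in B$. Since $Z$ is separable, a subsequence $w_{m_j}$ has a weak\* limit $w$, which vanishes at every $c_n$. The functionals $v_j=w_{m_j}-w$ tend to $0$ uniformly on compact sets, and $\langle c_n,v_j\rangle\ge\theta$ for $n\ge m_j$.

Identify $B$ with the unit ball of $\ell^\infty$, and let $o$ be its center. For $x\in B$ we have $Ax+A(2o-x)\subset2Ao$, whence $Ax-Ax\subset2(Ao-Ao)$. So there are $\delta_j\to0$ with
$$\max\langle Ax,v_j\rangle-\delta_j\le\min\langle Ax,v_j\rangle\qquad(x\in B).$$
The left side is concave in $x$, the right side is convex, and $o$ is an algebraic interior point of $B$. The Hahn–Banach theorem therefore gives an affine function $\ell_j$ between them.

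The $\ell_j$ are bounded on $B$ and tend to $0$ pointwise. By Grothendieck's theorem [4], weak\* null sequences in $(\ell^\infty)^*$ are weakly null. Hence there are convex combinations of the $\ell_j$, with arbitrarily large indices, whose supremum norm is less than $\theta/2$. This contradicts the inequality $\ell_j(\bar x_n)\ge\theta-\delta_j$ for $n\ge m_j$.

*Step 2.* The rest follows the argument in [8]. The convex set $F=\{(x,v,r);\ (x,v)\in F_0,\ r\ge f(x)\}$ is closed. We claim that
$$\operatorname{ac}F\cap(\operatorname{ac}P\times\{0\}\times\{0\})=L\times\{0\}\times\{0\}.$$
The inclusion $\supset$ is immediate. Conversely, let $(x,0,0)\in\operatorname{ac}F$ and fix $q_0\in Q$. Then $(nx,q_0,0)\in F$ for every $n$. Thus $f(x)\le0$, and $q_0+nz_n\in Q$ for some $z_n\in Ax$. A cluster point $z\in Ax$ of $\{z_n\}$ satisfies $q_0+tz\in Q$ for all $t>0$, that is, $z\in\operatorname{ac}Q$. This proves the claim.

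By Dieudonné's theorem ([3], [8; Lemma 3]), the sum of two closed convex sets $D_1,D_2$ is closed if one of them is weakly locally compact and $\operatorname{ac}D_1\cap(-\operatorname{ac}D_2)$ is a linear subspace. So $F+(-P)\times\{0\}\times\{0\}$ is closed. Adding the weakly compact set $\{0\}\times C\times\{0\}$, we obtain $G$. ∎

## § 3. A cone with duality gaps

THEOREM 3. *Let $X$ be infinite-dimensional. There exist a closed convex cone $K\subset X$, a compact base $B=\{x\in K;\ \langle x,y_0\rangle=1\}$ and a dense set $B_0\subset B$ with the following properties.*

(1) *$B$ has property* (S).

(2) *Let $Z$ be separable, and let $T$ be a linear operator with closed graph in $X\times Z$ whose domain contains $K$. Then $T$ is continuous on $K$, and duality holds for $(T|_K,Q)$ for every $Q$.*

(3) *Let $Z$ be any Fréchet space. Suppose that $0\in Q\ne Z$ and that* (2.1) *fails. For each $N\ge1$ there are $z_0\in Z$ and a single-valued $A\in\mathscr A(K,Z)$ such that, for every $x\in B_0$, the data $P=[0,\infty)x$, $f=y_0$, $C=\{z_0\}$ are admissible and*
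$$0\le\tilde M^*\le1,\qquad N\le M\le4N.$$

Assertion (3) applies, for instance, when $Z$ is $c_0$ or $\ell^1$ and $Q$ is its positive cone or a half-space containing $0$. We need three lemmas.

Let $\Sigma$ be the compact metrizable space of sequences $\sigma$ in $\mathbb N\cup\{\infty\}$ satisfying $m\le\sigma(m)\le\sigma(m+1)$ for all $m\ge1$. The finite-valued sequences form a dense $G_\delta$ subset $\Sigma_0$, which contains $\iota=(1,2,3,\dots)$. For $p\ge0$ put
$$\sigma^{(p)}=(\sigma(1),\dots,\sigma(p),\infty,\infty,\dots).$$
Since $\sigma^{(p)}\to\sigma$, the complement of $\Sigma_0$ is also dense.

For $m\le n$, let $\chi_{m,n}$, $\chi_m$ and $\chi$ be the indicator functions of $\{\sigma(m)\le n\}$, $\{\sigma(m)<\infty\}$ and $\Sigma_0$. The $\chi_{m,n}$ are continuous, and
$$\chi_{m,n}\uparrow\chi_m\quad(n\to\infty),\qquad \chi_m\downarrow\chi\quad(m\to\infty).$$

Let $\Phi$ be the closed linear span of the $\chi_{m,n}$ in $C(\Sigma)$. Define $\Pi_p\varphi(\sigma)=\varphi(\sigma^{(p)})$ and $R_p=I-\Pi_p$. The contraction $\Pi_p$ fixes $\chi_{m,n}$ for $m\le p$ and annihilates it for $m>p$. Consequently every $\varphi\in\Phi$ has the following properties:

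- $\|R_p\varphi\|\to0$ as $p\to\infty$.
- $R_p\varphi(\sigma)$ depends only on the $\sigma(m)$ with $m>p$.
- $\Pi_p\varphi(\sigma)=\sum_{m\le p}\varphi_m(\sigma(m))$, where $\varphi_m$ is defined by $\varphi_m(\sigma(m))=\varphi(\sigma^{(m)})-\varphi(\sigma^{(m-1)})$ and vanishes at $\infty$.

LEMMA 3. *If $\varphi^k\in\Phi$ and $\varphi^k\to0$ pointwise, then $\sup_k\|R_p\varphi^k\|\to0$ as $p\to\infty$.*

PROOF. Let $\eta>0$. Baire's theorem in $\Sigma_0$ gives $k_0$ and an initial segment $(n_1,\dots,n_l)$ of an element of $\Sigma_0$ such that $|\varphi^k(\sigma)|\le\eta$ whenever $k\ge k_0$ and $\sigma\in\Sigma_0$ begins with this segment. By continuity and density, the same holds for $\sigma\in\Sigma$.

Let $p\ge n_l$ and $\tau\in\Sigma$. Define $\sigma\in\Sigma$ by $\sigma(m)=n_m$ for $m\le l$, $\sigma(m)=p$ for $l<m\le p$, and $\sigma(m)=\tau(m)$ for $m>p$. Then
$$|R_p\varphi^k(\tau)|=|\varphi^k(\sigma)-\varphi^k(\sigma^{(p)})|\le2\eta\qquad(k\ge k_0).$$
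For each of the finitely many remaining $k$, we have $\|R_p\varphi^k\|\to0$. ∎

Let $\mathscr T$ be the tree of finite nondecreasing sequences $s=(m_1,\dots,m_l)$ of positive integers, including $\emptyset$. Write $|s|=l$, denote by $s|j$ the first $j$ terms, and denote by $sn$ the extension of $s$ by $n$. Put
$$\gamma_s=(-1)^l\,2^{-(m_1+\dots+m_l)},\qquad \Omega=\Sigma^{\mathscr T}.$$
For a function $\varphi$ on $\Sigma$, let $\varphi[s]$ be the function $\omega\mapsto\varphi(\omega_s)$ on $\Omega$. To each infinite nondecreasing sequence $\alpha=(m_1,m_2,\dots)$ of positive integers we assign the continuous function
$$a_\alpha=\sum_{j\ge0}\gamma_{\alpha|j}\,\chi_{m_{j+1},m_{j+2}}[\alpha|j].$$
Let $E$ be the closed linear span in $C(\Omega)$ of $1$ and all the $a_\alpha$. It is separable because $\Omega$ is compact and metrizable.

LEMMA 4. *Every sequence in $E$ which converges pointwise on $\Omega$ converges uniformly. In particular, $E$ has the Schur property.*

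PROOF. Let $\omega^\infty$ be the point all of whose coordinates are $(\infty,\infty,\dots)$. For $a\in E$ define $a^s(\sigma)=a(\omega)-a(\omega^\infty)$, where $\omega$ is obtained from $\omega^\infty$ by changing the coordinate $s$ to $\sigma$. Then $a^s\in\Phi$. For linear combinations of the generators we have

(3.1) $\quad a=a(\omega^\infty)+\sum_s a^s[s],\qquad \sum_s\|a^s\|\le2\|a\|.$

The inequality holds because the coordinates vary independently and each $a^s$ takes the value $0$. By continuity, (3.1) holds on $E$. For the same reason, if $\mathscr T'\subset\mathscr T$ is finite, then $\sum_{s\notin\mathscr T'}\|a^s\|$ is at most the oscillation of $a$ on any set obtained by fixing the coordinates in $\mathscr T'$.

The components at $s$ and at $sm\in\mathscr T$ are linked by

(3.2) $\quad (a^s)_m(n)=\dfrac{\gamma_s}{\gamma_{sm}}\,(R_{n-1}a^{sm})(\iota)\qquad(m\le n<\infty).$

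It suffices to check this on the generators. Suppose that $a=a_\alpha$ and that $\alpha$ begins with $s,m,m',m''$. Then $a^s=\gamma_s\chi_{m,m'}$ and $a^{sm}=\gamma_{sm}\chi_{m',m''}$. Both sides of (3.2) equal $\gamma_s$ for $n\le m'$, and both vanish for $n>m'$. For all other generators both sides vanish. Note also that $(a^s)_m=0$ if $sm\notin\mathscr T$.

By taking differences along arbitrary pairs of subsequences, we reduce the lemma to a sequence $a_k\in E$ tending to $0$ pointwise. Then $a_k^s\to0$ pointwise for each $s$. By (3.2) and Lemma 3, $(a_k^s)_m(n)\to0$ as $n\to\infty$, uniformly in $k$. For fixed $n$, it tends to $0$ as $k\to\infty$. Hence $\sup_n|(a_k^s)_m(n)|\to0$, and so $\|\Pi_pa_k^s\|\to0$ for each $p$. A second application of Lemma 3 gives $\|a_k^s\|\to0$.

Finally let $\eta>0$. By Baire's theorem in $\Omega$, there is a nonempty open set on which $|a_k|\le\eta$ for all large $k$. It contains a set obtained by fixing the coordinates in some finite $\mathscr T'$. Thus $\sum_{s\notin\mathscr T'}\|a_k^s\|\le2\eta$ for all large $k$, and (3.1) yields $\limsup\|a_k\|\le2\eta$. ∎

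We now place $E$ over $X$. Let $\psi_0=1$, and let $\{\psi_i\}_{i\ge1}$ be dense in the unit ball of $E$. Choose a biorthogonal sequence $(\xi_i,y_i)_{i\ge0}$ in $X\times Y$, scaled so that $\sum\xi_i$ converges absolutely. For a probability measure $\mu$ on $\Omega$ put
$$x_\mu=\sum_i\mu(\psi_i)\,\xi_i .$$
The set $B$ of all $x_\mu$ is compact and convex, and $y_0=1$ on it. Let $K=[0,\infty)B$.

We have $x_\mu=x_\nu$ if and only if $\mu-\nu$ annihilates $E$. Each $a\in E$ therefore defines a continuous affine function $x_\mu\mapsto\mu(a)$ on $B$.

Conversely, a continuous affine function on $B$ has the form $x_\mu\mapsto\mu(a)$ with $a\in C(\Omega)$. Every measure annihilating $E$ has total mass zero, so it is a multiple of some $\mu-\nu$ with $x_\mu=x_\nu$. It therefore annihilates $a$, and $a\in E$. Thus $E$ is isometric to the space of continuous affine functions on $B$.

LEMMA 5. *There are affine functions $b:B\to[0,1]$ and $\lambda_i:B\to[0,1]$, $i\ge1$, with $\sum\lambda_i\le1$ and the following properties.*

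(i) *The sets $B_0=\{b=0\}$ and $B_1=\{b=1\}$ are dense in $B$.*

(ii) *If $x_k\to x$ in $B$ and the series $\sum_i\lambda_i(x_k)$ converges uniformly in $k$, then $b(x_k)\to b(x)$ and $\lambda_i(x_k)\to\lambda_i(x)$ for each $i$.*

PROOF. Put $b_\emptyset=\chi[\emptyset]$. For $s=(m_1,\dots,m_l)$ with $l\ge1$, put
$$b_s=\sum_{j=0}^{l-2}\gamma_{s|j}\,\chi_{m_{j+1},m_{j+2}}[s|j]+\gamma_{s|(l-1)}\,\chi_{m_l}[s|(l-1)]+\gamma_s\,\chi[s].$$
If $\alpha$ begins with $s$, then

(3.3) $\quad\|b_s-a_\alpha\|\le\sum_{j\ge l-1}2^{-j}=2^{2-|s|}.$

For $sn\in\mathscr T$ define $r_{s,n}=(-1)^l(b_{sn}-b_s)+2^{1-n}$. Since the signs of the $\gamma_s$ alternate with $|s|$,
$$r_{s,n}=|\gamma_{s|(l-1)}|\,(\chi_{m_l}-\chi_{m_l,n})[s|(l-1)]+|\gamma_s|\,(\chi_n-\chi)[s]+2^{-n}\bigl(2-|\gamma_s|\,\chi[sn]\bigr),$$
where the first term is absent if $l=0$. The last term lies between $2^{-n}$ and $2^{1-n}$. So each term is nonnegative and nonincreasing in $n$, and
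$$3\ge r_{s,n}\downarrow0\qquad(n\to\infty).$$
In particular, $b_{sn}\to b_s$ pointwise and boundedly.

Let $\nu$ be a measure annihilating $E$. Then $\nu(b_s)=\lim_n\nu(b_{sn})$, while $|\nu(b_s)|\le2^{2-|s|}\|\nu\|$ by (3.3). Iterating the first relation, we get $|\nu(b_s)|\le2^{2-|s|-j}\|\nu\|$ for every $j$. Thus $\nu(b_s)=0$. Hence $b_s(x_\mu)=\mu(b_s)$ is a well-defined affine function on $B$, and so is $r_{s,n}$. The relation $r_{s,n}\downarrow0$ and the estimate (3.3) remain valid on $B$.

Choose $\varepsilon_s>0$ with $\sum\varepsilon_s\le1/3$. Let $b=b_\emptyset$, and enumerate the functions
$$\lambda_{s,n}=\varepsilon_s(r_{s,n}-r_{s,n+1})$$
as $\{\lambda_i\}$. They are nonnegative and have sum at most $1$.

The set $\{\omega;\ \omega_\emptyset\in\Sigma_0\}$ and its complement are both dense in $\Omega$. The finitely supported probability measures on either set are weak\* dense among all probability measures. This gives (i).

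Under the hypothesis of (ii), for each $s$ the quantity $\varepsilon_sr_{s,n}(x_k)=\sum_{n'\ge n}\lambda_{s,n'}(x_k)$ tends to $0$ as $n\to\infty$, uniformly in $k$. So $b_{sn}\to b_s$ uniformly on $\{x,x_1,x_2,\dots\}$. Put
$$\beta_s=\limsup_k|b_s(x_k)-b_s(x)|.$$
The uniform convergence gives $\beta_s\le\sup_n\beta_{sn}$. Since $a_\alpha$ is continuous on $B$, (3.3) gives $\beta_s\le2^{3-|s|}$. Iterating as before, we obtain $\beta_s=0$ for all $s$. Each $\lambda_i$ is a linear combination of $1$ and two of the $b_s$, so (ii) follows. ∎

We shall bound dual values by the following observation. Let $P$ be a cone, $f=y_0\in Y$ and $C=\{z_0\}$. Then

(3.4) $\quad\tilde M^*\le\langle x,y_0\rangle$ whenever $x_k\to x\in P$ and $(Ax_k-z_0)\cap Q\ne\emptyset$ for all $k$.

Indeed, let $w\in Q^\circ$, $y\in A^*w$ and $ry_0-y\in P^\circ$ with $r>0$. Then $\langle z_0,w\rangle-1\le\langle x_k,y\rangle$ for every $k$, and $\langle x_k,y\rangle\to\langle x,y\rangle\le r\langle x,y_0\rangle$.

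PROOF OF THEOREM 3. (1) This follows from Lemma 4 and the identification of $E$ above.

(2) We use Kalton's argument. Let $W_0$ be the subspace of those $w\in W$ for which $\langle T\cdot,w\rangle$ is continuous on $B$. If $z\ne0$, then $(0,z)$ is not in the closed graph of $T$. Separation gives $w\in W_0$ with $\langle z,w\rangle\ne0$, so $W_0$ is weak\* dense.

By (1), $W_0$ is weak\* sequentially closed. Equicontinuous subsets of $W$ are weak\* metrizable because $Z$ is separable. The Krein–Šmulian theorem therefore gives $W_0=W$.

Suppose that $x_k\to x$ in $B$ but $Tx_k\not\to Tx$. After passing to a subsequence, there is a weak\* convergent sequence $w_k$ with $|\langle Tx_k-Tx,w_k\rangle|\ge1$. This is impossible, since the continuous functions $\langle T\cdot,w_k\rangle$ converge uniformly on $B$ by (1). So $T$ is continuous on $B$, and hence on $K$. Theorem 0 now applies.

(3) Put $\eta=1/(4N)$. As $Q\ne Z$, we can choose $w_0\in W$ and $z_0\in Z$ with $\langle z_0,w_0\rangle=1$ and $w_0\ge-1/2$ on $Q$. Apply Lemma 2 to a bounded subset of $Q$ which is not relatively weakly compact. Multiplying all $c_i$ and $\theta$ by a small positive number, we may assume that $c_i\in\eta Q$ and $|\langle c_i,w_0\rangle|\le\eta$. For $x\in B$ define
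$$Ux=\sum_i\lambda_i(x)c_i\in\eta Q,\qquad Ax=\bigl(\eta+(1-\eta)b(x)\bigr)z_0+Ux .$$
Extend $A$ to $K$ by homogeneity, and let it be empty outside $K$. This is a single-valued convex process.

We show that its graph is closed. Since $A(B)$ is bounded, it suffices to consider $x_k\to x$ in $B$ with $Ax_k\to z$. Passing to a subsequence, we may assume that $b(x_k)$ converges. Then $Ux_k$ converges too.

The equicontinuous sequence $\{w_m\}_{m\ge1}$ of Lemma 2 tends to $0$ pointwise on the closed linear span of the $c_i$. It therefore tends to $0$ uniformly on $\{Ux_k\}$. Since
$$\langle Ux_k,w_m\rangle\ge\theta\sum_{i\ge m}\lambda_i(x_k),$$
the series $\sum_i\lambda_i(x_k)$ converges uniformly in $k$. By Lemma 5 (ii), $b(x_k)\to b(x)$ and $(\lambda_i(x_k))_i\to(\lambda_i(x))_i$ in $\ell^1$. Thus $z=Ax$.

Now let $x\in B_0$ and $P=[0,\infty)x$. The data are admissible, with $\tilde x=0$ and $L=\{0\}$. We have $A(\eta^{-1}x)-z_0=\eta^{-1}Ux\in Q$, so $M\le4N$. If $t\ge0$ and $A(tx)-z_0\in Q$, then evaluation of $w_0$ gives $2\eta t-1\ge-1/2$. So $M\ge N$.

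On the other hand, $x$ is the limit of points $x_k\in B_1$, and these satisfy $Ax_k-z_0=Ux_k\in Q$. Hence $\tilde M^*\le1$ by (3.4). Taking $w=0$ and letting $r\to\infty$ in (D), we get $\tilde M^*\ge0$. ∎

In (3), $y_0$ is an interior point of $P^\circ$ for the Mackey topology, and $0\in A^*0$. So the examples also satisfy the interiority condition of [8; Theorem 3, (2)], and upper semicontinuity cannot be removed from that theorem either.

The use of a copy of the positive cone of $\ell^1$ inside $Q$ is classical. For cones in Banach spaces, the existence of such a copy is equivalent to the failure of (2.1); see [2; Theorem 4.5].

## § 4. Optimality of the conditions

THEOREM 4. (1) *Let $X$ be infinite-dimensional and $0\in Q\ne Z$. Duality holds for $(A,Q)$ for all closed convex processes $A$ with closed domain and compact values if and only if* (2.1) *is satisfied. It holds for all such $A$ and all $Q\subset Z$ if and only if $Z$ is reflexive.*

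(2) *Let $K\subset X$ be a closed convex cone. Duality holds for $(A,Q)$ for all Fréchet spaces $Z$, all $Q\subset Z$ and all $A\in\mathscr A(K,Z)$ if and only if* (2.2) *is satisfied.*

PROOF. Sufficiency is contained in Theorem 2. Necessity in (1) follows from Theorem 3 with $N=2$. For the second assertion of (1), note that a closed hyperplane through $0$ in a nonreflexive Fréchet space fails (2.1).

Suppose that (2.2) fails. Then there are a continuous linear functional $\varphi$ on $X_K$ and a sequence $x_k\to x$ in $K$ with $\varphi(x_k)\not\to\varphi(x)$. Null sequences in $K$ are null in $X_K$. Hence $x\ne0$ and $\{\varphi(x_k)\}$ is bounded.

Choose $y_0\in Y$ with $\langle x,y_0\rangle=1$. After passing to a subsequence, changing the sign of $\varphi$ if necessary and adding a multiple of $y_0$, we have
$$\varphi(x)=1,\qquad\varphi(x_k)\to1+\delta\quad\text{with }\delta>0.$$
Take $Z=X_K$ and $Q=\{\varphi\ge0\}$, and put $Au=\{u\}$ for $u\in K$. Then $A\in\mathscr A(K,Z)$. The data $P=[0,\infty)x$, $f=y_0$, $C=\{x\}$ are admissible, and $M=1$. Applying (3.4) to the points $x_k/\varphi(x_k)$, we get $\tilde M^*\le1/(1+\delta)$. ∎

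REMARK 1. The proof of Lemma 5 applies equally to signed measures of norm at most $1$, with $|\lambda_i|$ in place of $\lambda_i$ in the hypothesis of (ii). Consequently $\mu\mapsto(\mu(\lambda_i))_i$ defines a bounded operator $E^*\to\ell^1$ whose restriction to the unit ball has a (weak\* $\times$ norm)-closed graph. This restriction is not weak\*-to-weak continuous, because $\sum_n\lambda_{\emptyset,n}=\varepsilon_\emptyset r_{\emptyset,1}$ is discontinuous on $\Omega$. Thus Kalton's theorem does not extend to graphs closed only over the unit ball, even for a separable Schur space $E$.

REMARK 2. The Hilbert cube has property (S), by Schur's theorem on $\ell^1$. The cone over it fails (2.2), as the limit along a free ultrafilter shows. By (2.3), duality nevertheless holds on this cone for every separable $Z$ and every $Q$. For the cone of Theorem 3 the opposite is true in every nonreflexive $Z$: some choice of $A$ and $Q$ gives a gap. So (S) does not decide the question for separable $Z$. We have not characterized the cones on which duality holds for all separable $Z$.

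## References

[1] J. M. Borwein: Adjoint process duality, Math. Oper. Res. **8** (1983), 403–434.

[2] E. Casini, E. Miglierina, I. A. Polyrakis and F. Xanthos: Reflexive cones, Positivity **17** (2013), 911–933; arXiv:1201.4927.

[3] J. Dieudonné: Sur la séparation des ensembles convexes, Math. Ann. **163** (1966), 1–3.

[4] A. Grothendieck: Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, Canad. J. Math. **5** (1953), 129–173.

[5] R. C. James: Weakly compact sets, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[6] M. de Jeu and M. Messerschmidt: A strong open mapping theorem for surjections from cones onto Banach spaces, Adv. Math. **259** (2014), 43–66; arXiv:1302.2822.

[7] N. J. Kalton: Some forms of the closed graph theorem, Proc. Cambridge Philos. Soc. **70** (1971), 401–408.

[8] R. Nozawa: Programmings with constraints of convex processes, Hiroshima Math. J. **11** (1981), 369–378.

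[9] S. M. Robinson: Regularity and stability for convex multivalued functions, Math. Oper. Res. **1** (1976), 130–143.

[10] H. H. Schaefer: Topological vector spaces, Springer, New York (1971).

[11] M. Talagrand: A new type of affine Borel function, Math. Scand. **54** (1984), 183–188.
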